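# How Close Can a Private View Come to the Best Block Partition? Tight Bounds for Attributes of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost because the blocks of a private histogram must themselves be chosen privately? HDPView (Kato et al., 2022) minimizes, heuristically, the aggregation error of a block partition plus $1/\epsilon$ per block. We determine how closely the expected $L_1$ error of a private mechanism can approach the minimum of this objective.

Consider at most $n$ records with $d$ attributes, each taking a bounded number of values, and put $\ell=\min\{d,\log n\}$. For $\epsilon\le1$, we give an $\epsilon$-differentially private view whose error is within a factor $O(\log\ell\log\log\ell)$ of the minimum on every input. The mechanism is not computationally efficient. If $n^{-1/2}\le\epsilon\le1$ and $d\le\sqrt{\epsilon n}$, this factor is optimal, even among $(\epsilon,\delta)$-private mechanisms with $\delta\le\epsilon/10$ and arbitrary outputs. In that range, once $d\ge\log n$, the best factor is $\Theta(\log\log n\cdot\log\log\log n)$ and no longer grows with the dimension.

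## 1 Introduction

A privacy-preserving materialized view, or *p-view* [1], divides a count tensor into blocks and publishes one noisy sum for each. Large blocks hide the variation inside them, while every additional block adds noise. Kato et al. [1] express this tradeoff as an optimization problem over all block partitions, and their algorithm HDPView attacks it by private recursive bisection. They prove privacy and give query error bounds in terms of the blocks produced, but do not compare the result with the optimum.

That optimum, $\mathrm{OPT}$, is the error bound of a curator who is handed the best partition for free. How close to it can a curator come who has to find the partition privately?

The usual estimate charges each block the logarithm of the number of possible blocks, which gives a factor $O(d)$ for attributes of bounded size. Even naming the attribute of a single cut takes $\log d$ bits. It is therefore natural to expect the factor to keep growing with the dimension. We show that it does not. Table 1 summarizes the bounds.

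**Table 1.** Worst-case ratio of expected $L_1$ error to $\mathrm{OPT}$, for attributes of bounded size, $\epsilon\le1$ and $\ell=\min\{d,\log n\}$.

| Mechanism | Ratio | Conditions |
|---|---|---|
| HDPView (Proposition 10) | $\Omega(2^d/d^2)$ | binary attributes, $n=\Theta(d2^d/\epsilon)$ |
| Exponential mechanism, usual estimate | $O(d)$ | inefficient |
| **Algorithm 1** (Theorem 7) | $O(\log\ell\log\log\ell)$ | inefficient |
| **Every mechanism** (Theorem 9) | $\Omega(\log\ell\log\log\ell)$ | $\epsilon\ge n^{-1/2}$, $d\le\sqrt{\epsilon n}$, $\delta\le\epsilon/10$ |

**Contributions.** The tight bound rests on three combinatorial results.

1. In any block partition, a region containing all the small blocks can be described with an amortized constant number of bits per block (Lemma 4).
2. A set of at most $2^L$ cells has $\exp(O(m\log L\log\log L))$ partitions into $m$ blocks, in any ambient dimension (Lemma 5).
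3. A random two-valued tensor on $\{0,1\}^k$ can be partitioned into $O(2^k/(\log k\log\log k))$ constant blocks in expectation (Lemma 8).

The first two, whose constants depend on the attribute sizes, give a short data-independent list of partitions that always contains a nearly optimal one. The third gives inputs on which $\mathrm{OPT}$ is smaller than privacy allows the error to be.

**Scope.** We measure the total $L_1$ error, which is the quantity that the objective of [1] bounds. Our upper bound therefore controls all counting queries at once. Our lower bound concerns the total error and says nothing about any particular workload.

## 2 Related Works

**Data-aware partitioning.** In one dimension, objectives of this form appear in P-HP [2] and DAWA [3]. DAWA's guarantee is additive and grows with the domain size. PrivTree [4] privately prunes a fixed hierarchy, and recent work improves the private detection of heavy nodes in such a hierarchy [5, 6]. These results do not compete with arbitrary multidimensional partitions. Applying the exponential mechanism [7] to a small set of candidates is standard [8]. Our work lies in constructing that set.

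**Counting partitions.** Alon, Balogh and Potapov [9], Guo, Kuang and Wang [10], and Deng [11] count subcube partitions of $\{0,1\}^d$. Their estimates are sharp for the total number and for parts of fixed dimension. We need a bound per part that holds for every mixture of part sizes.

Deng [11, Theorem 1.4] shows that there are at least $\big(\binom dr e^{1-2^r}\big)^{2^{d-r}}$ partitions into $r$-dimensional subcubes. With $r=\lfloor\log\log d\rfloor$, this shows that our Lemma 5 is tight. Our proof of that lemma adapts the random-order exposure of Radhakrishnan [12] by making the order depend on block sizes. Parity arguments on corners, which we use for Lemma 4, are classical in tiling problems [13].

**Random Boolean functions.** Korshunov and Kuznetsov showed that the shortest DNF of a random function of $k$ variables has $\Theta(2^k/(\log k\log\log k))$ terms; see Pippenger [14]. The terms of a DNF may overlap, whereas blocks may not. We prove the disjoint version directly, using the nibble method of Rödl [15].

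## 3 Preliminaries

### 3.1 Notation

The domain is $\Omega=[N_1]\times\dots\times[N_d]$ with $2\le N_i\le N$, and its elements are *cells*. Throughout, $N$ is fixed, and the constants in $O(\cdot)$ may depend on $N$ only. We assume $d\ge4$, $n\ge16$ and $0<\epsilon\le1$. With $\log=\log_2$, we put
$$\ell=\min\{d,\log n\},\qquad \varphi(x)=\log x\cdot\log\log x .$$

A database is a count tensor $X:\Omega\to\mathbb Z_{\ge0}$ with $\|X\|_1$ records. A *block* is a product $B=B_1\times\dots\times B_d$ of nonempty intervals. The distance $\mathrm{dist}(B,B')$ is the number of attributes $i$ with $B_i\ne B'_i$. Clearly
$$\big|\log|B|-\log|B'|\big|\le \mathrm{dist}(B,B')\log N. \tag{1}$$
A block is determined by two opposite cells, so a set $V$ of cells contains at most $|V|^2$ blocks.

### 3.2 Differential Privacy

Tensors $X,X'$ are neighbors if $\|X-X'\|_1=1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
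$$\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$$
for all neighbors and all events $E$. It is $\epsilon$-DP if $\delta=0$.

We use the Laplace mechanism, sequential composition and group privacy [16]. The last says that when $\|X-X'\|_1=H$, the inequality holds with $e^{H\epsilon}$ and $He^{H\epsilon}\delta$ in place of $e^\epsilon$ and $\delta$.

## 4 Problem Formulation

**Objective.** For a block $B$, let $S_B=\sum_{y\in B}X(y)$. Its aggregation error is
$$\mathrm{AE}(B)=\sum_{y\in B}\big|X(y)-S_B/|B|\big| .$$
For a partition $\pi$ of $\Omega$ into blocks, let $\mathrm{AE}(\pi)=\sum_{B\in\pi}\mathrm{AE}(B)$. The problem posed in [1, Section 4.1] has value
$$\mathrm{OPT}(X)=\min_\pi\big(\mathrm{AE}(\pi)+|\pi|/\epsilon\big).$$
A p-view defines an estimate of $X$ by spreading each noisy sum evenly over its block.

**Definition (competitive ratio).** A mechanism with outputs in $\mathbb R^\Omega$ is *$\alpha$-competitive* if $\mathbb E\|\mathcal M(X)-X\|_1\le\alpha\cdot\mathrm{OPT}(X)$ for every $X$ with at most $n$ records.

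The bound $n$ is public. Our mechanism needs it for accuracy only, and is private on all inputs.

**Challenges.** Counting all partitions cannot give a bound independent of $d$. One cell of $\{0,1\}^d$ can be isolated by cutting the attributes in any order, so there are at least $d!$ partitions with $d+1$ blocks. We must discard this irrelevant information, and do so for partitions that need not come from recursive cuts.

## 5 Proposed Algorithm

### 5.1 Overview

A block with more than $2n$ cells is mostly empty, and its aggregation error lies between $S_B$ and $2S_B$. Up to a factor of two, it is therefore irrelevant how such blocks are arranged.

Call a family of blocks an *$m$-pattern* if all its members have at most $2n$ cells and it is contained in some partition of $\Omega$ into $m$ blocks. For each $m\le3n$ and each $m$-pattern, fix one such partition. Let $\mathcal C$ be the set of partitions so chosen. It does not depend on the data.

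Theorem 6 will provide a number $g=O(\varphi(\ell))$ such that $\mathcal C$ has at most $e^{gm}$ members with $m$ blocks.

**Algorithm 1.**

1. For $\pi\in\mathcal C$, put $c(\pi)=\frac\epsilon8\mathrm{AE}(\pi)+2(g+1)|\pi|$.
2. Sample $\hat\pi\in\mathcal C$ with probability proportional to $e^{-c(\hat\pi)}$.
3. Publish $\hat\pi$, together with $S_B+\mathrm{Lap}(2/\epsilon)$ for each $B\in\hat\pi$, using independent noise.

To count patterns, we first locate a small region containing the small blocks (Sections 5.2 and 5.3). We then count the partitions of that region (Section 5.4).

### 5.2 Corners

Identify the cell $y$ with the unit cube $\prod_i[y_i-1,y_i]$. For a set $A$ of cells, let $\mathrm{odd}(A)$ be the set of lattice points that are corners of an odd number of cells of $A$. This operation commutes with symmetric difference, and it maps a block to its $2^d$ corners. Distinct intervals share at most one endpoint, so blocks at distance $s$ share at most $2^{d-s}$ corners.

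**Lemma 1.** *If $A$ is nonempty, then $|\mathrm{odd}(A)|\ge2^d$.*

*Proof.* We use induction on the dimension, starting from the trivial dimension zero. Take the lowest nonempty layer of $A$ along the last axis. Its bottom hyperplane touches no other cell of $A$, so it contains at least $2^{d-1}$ points of $\mathrm{odd}(A)$. The top hyperplane of the highest layer contains another $2^{d-1}$. ∎

Until the end of Section 5.3, fix $m$ and an integer $\lambda$ with $2^\lambda\ge\max\{m,\,dN^2+1\}$. Put $w=2\lambda\lceil\log N\rceil$, and call $\log|B|$ the *height* of $B$. By (1), blocks within distance $2\lambda$ have heights within $w$.

The next lemma says that a narrow band of heights determines the region occupied by all lower blocks.

**Lemma 2.** *Let $\pi,\pi'$ be partitions of $\Omega$ with at most $m$ blocks each, and suppose they have the same blocks of height in $[t,t+w)$. Then their blocks of height less than $t$ have the same union.*

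*Proof.* Call a block *low* if its height is less than $t$, and *high* if its height is at least $t+w$. Let $A$ be the symmetric difference of the two unions of low blocks. Since the bands agree, $A$ is also the symmetric difference of the two unions of high blocks. Hence every point of $\mathrm{odd}(A)$ is a corner of both a low block and a high block of $\pi\cup\pi'$.

There are at most $m^2$ such pairs of blocks. If $A\neq\emptyset$, Lemma 1 gives a pair sharing at least $2^d/m^2$ corners. Its distance is at most $2\lambda$, but its heights differ by more than $w$, a contradiction. ∎

**Lemma 3.** *Let $\pi$ be a partition of $\Omega$ with at most $m$ blocks, and let $B\in\pi$ satisfy $\mathrm{dist}(B,\Omega)>2\lambda$. Then more than $\lambda$ blocks of $\pi$ lie within distance $2\lambda$ of $B$.*

*Proof.* For every other block of $\pi$ within distance $2\lambda$ of $B$, choose an attribute on which its range is disjoint from that of $B$. Let $I$ be the set of chosen attributes. It suffices to show $|I|>\lambda$.

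Let $\Omega'$ be the block that agrees with $B$ on $I$ and with $\Omega$ elsewhere. Intersecting $\pi$ with $\Omega'$ partitions $\Omega'$ into pieces, one of which is $B$. By parity, every corner of $B$ is a corner of $\Omega'$ or of another piece. One of these at most $m$ blocks, say $C$, shares at least $2^d/m$ corners with $B$. Thus $\mathrm{dist}(B,C)\le\lambda$.

Write $C=D\cap\Omega'$, where $D=\Omega$ or $D\in\pi\setminus\{B\}$. The other blocks near $B$ all miss $\Omega'$, so $\mathrm{dist}(B,D)>2\lambda$ in either case. Since $\mathrm{dist}(C,D)\le|I|$, we obtain $|I|>\lambda$. ∎

### 5.3 Locating the Small Blocks

**Lemma 4.** *There is a family $\mathcal V$ of $2^{O(m+\log d)}$ subsets of $\Omega$, each of size $2^{O(\lambda^3)}$, with the following property. For every partition $\pi$ of $\Omega$ into $m$ blocks, some $V\in\mathcal V$ is a union of blocks of $\pi$ and contains all blocks of $\pi$ with at most $2^\lambda$ cells.*

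*Proof.* Put $T_j=3w\lambda^22^j$, and let $J\ge0$ be the least index with $T_{J+1}>\log|\Omega|$. Then $J=O(\log d)$.

*Choosing the regions.* For $j<J$, let $m_j$ be the number of blocks of $\pi$ with height in $[T_j,T_{j+1})$. Divide this interval into $T_j/(3w)$ windows of length $3w$. Let $[t_j-w,t_j+2w)$ be the first window in which the number $b_j$ of blocks is at most the average, so that
$$b_j\le 3wm_j/T_j .$$
Let $V_j$ be the union of the blocks of height less than $t_j$, and set $V_J=\Omega$. For every $j\le J$ we have $|V_j|\le m2^{T_{j+1}}\le2^{2T_{j+1}}$.

The set $V_0$ has the properties required of $V$. It remains to encode it with $O(m+J)$ bits. We encode $V_j$ given $V_{j+1}$, for $j=J-1,\dots,0$. By Lemma 2, it suffices to specify $t_j$ and the band of blocks with height in $[t_j,t_j+w)$.

*Encoding the threshold.* Every window before the chosen one contains a block. So $t_j$ can be written in unary with at most $m_j+1$ bits.

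*Encoding the band.* Choose a maximal family of band blocks with pairwise distances greater than $4\lambda$, and call them *centers*. A center has height less than $T_{j+1}-w\le\log|\Omega|-w$, so Lemma 3 applies to it. The balls of radius $2\lambda$ around the centers are disjoint, and the blocks in them have heights in the chosen window. Hence there are at most $b_j/\lambda$ centers.

Each center is a block inside $V_{j+1}$ and can be named with $4T_{j+2}=16T_j$ bits. Every other band block is within distance $4\lambda$ of a center. We list it after that center by giving at most $4\lambda$ pairs (attribute, interval), which takes $4\lambda^2$ bits. Including separators, the band takes
$$O\big(1+b_jT_j/\lambda+b_j\lambda^2\big)=O(1+m_j)$$
bits, because $w=O(\lambda)$ and $T_j\ge3w\lambda^2$. Finally, $\sum_jm_j\le m$. ∎

### 5.4 Partitioning a Small Region

**Lemma 5.** *Let $V\subseteq\Omega$ satisfy $|V|\le2^L$, where $L\ge4$. The number of partitions of $V$ into at most $m$ blocks is $\exp(O(m\varphi(L)))$.*

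*Proof.* Let $\pi$ be such a partition. We list a few of its blocks explicitly, and then show that a fixed random process produces all the others with probability $\exp(-O(m\varphi(L)))$.

*Step 1: removing blocks with many large contacts.* For $y\in V$, let $n_i(y)$ be the number of cells of $V$ that agree with $y$ in the first $i$ attributes. Put
$$D(y)=\{i: n_i(y)\le n_{i-1}(y)/2\}.$$
Then $|D(y)|\le L$. If $y,y'\in V$ differ only in attribute $i$, then $i\in D(y)\cup D(y')$.

Two distinct blocks $B,B'\in\pi$ form a *$q$-contact along $i$* if at least $\max\{|B|,|B'|\}/q$ pairs $(y,y')\in B\times B'$ differ by a unit step in attribute $i$. For one of the two blocks, say $B$, at least $|B|/(2q)$ of these pairs have $i\in D(y)$. Charge the contact to that block.

A block $B$ has at most $L|B|$ pairs $(y,i)$ with $y\in B$ and $i\in D(y)$, and each serves at most two contacts. Thus $B$ is charged at most $4qL$ times, and there are at most $4qLm$ $q$-contacts in total.

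Call a block a *hub* if, for some $q\in\{1,2,4,\dots\}$, it belongs to more than $q^2L^2$ $q$-contacts. The number of hubs is at most $\sum_q 8m/(qL)=16m/L$. So the set of hubs has at most $(1+4^L)^{16m/L}=2^{O(m)}$ possible values.

Fix this set. Let $V'$ be the region left after removing the hubs, $\pi'$ the remaining blocks, and $\mathcal Q$ the family of all blocks contained in $V'$.

*Step 2: few blocks resemble a block of $\pi'$.* For $Q\in\mathcal Q$, define
$$\sigma(Q)=\sum_{B\in\pi':\,B\cap Q\ne\emptyset}\sqrt{|B|/|Q|}\ \ge1 .$$
We claim that
$$\sum_{Q\in\mathcal Q}e^{-\sigma(Q)^{1/3}}\le Km \tag{2}$$
for some $K=\exp(O(\varphi(L)))$, where $K\ge1$ depends only on $L$ and $N$.

Suppose $\sigma(Q)\le s=2^a$ for an integer $a\ge1$. Every block of $\pi'$ meeting $Q$ has at most $s^2|Q|$ cells. For any $C\subseteq Q$,
$$\frac{|C|}{|Q|}=\sum_{B\in\pi'}\frac{|B\cap C|}{|Q|}\le s\cdot\max_{B\in\pi'}\sqrt{\frac{|B\cap C|}{|Q|}}. \tag{3}$$
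Taking $C=Q$ gives $B\in\pi'$ with $|B\cap Q|\ge|Q|/s^2$. Therefore
$$\prod_i\frac{|B_i\cap Q_i|^2}{|B_i||Q_i|}=\frac{|B\cap Q|^2}{|B||Q|}\ge s^{-6}.$$
Each attribute with $B_i\ne Q_i$ contributes a factor of at most $1-1/N$. Hence $\mathrm{dist}(B,Q)\le6N\ln s$.

We next show that these attributes come from a short list determined by $B$, $s$ and $\pi$. At most $L$ attributes have $|B_i|\ge2$. Suppose instead that $|B_i|=1$ and $Q_i\ne B_i$. Then $Q$ contains a translate $C$ of $B\cap Q$ by a unit step in attribute $i$, and $C$ misses $B$. By (3), some $B'\in\pi'$ satisfies
$$|B'\cap C|\ge s^{-6}|Q|\ge s^{-8}\max\{|B|,|B'|\}.$$
So $B$ has an $s^8$-contact along $i$. As $B$ is not a hub, this holds for at most $s^{16}L^2$ attributes.

The number of $Q$ with $\sigma(Q)\le2^a$ is consequently at most
$$m\big(1+N^2(L+s^{16}L^2)\big)^{6N\ln s}=m\exp\big(O(a(a+\log L))\big).$$
Grouping the blocks $Q$ by the least admissible $a$, we bound the sum in (2) by
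$$m\sum_{a\ge1}\exp\big(O(a(a+\log L))-2^{(a-1)/3}\big).$$
Once $a$ exceeds a sufficiently large constant times $\log\log L$, the terms are at most $e^{-a}$. Each earlier term is $\exp(O(\varphi(L)))$. This proves (2).

*Step 3: a random packing.* Put $h(z)=e^{-1/\sqrt z}/K$ and $G(z)=\int_0^zh$. Give each $Q\in\mathcal Q$ an independent variable $Z_Q$ with $\Pr[Z_Q>z]=e^{-G(z)}$. Scan the blocks in increasing order of $Z_Q/\sqrt{|Q|}$, keeping each one that is disjoint from those already kept. This process depends only on $V'$ and $K$.

Its output is $\pi'$ whenever every $Q\notin\pi'$ is scanned after some block of $\pi'$ that meets it. For $z=(z_B)_{B\in\pi'}$, define
$$Y_Q=\min\big\{z_B\sqrt{|Q|/|B|}:\ B\in\pi',\ B\cap Q\ne\emptyset\big\}.$$
The variable $Z_B$ has density $he^{-G}$, and $Y_B=z_B$ for $B\in\pi'$. So the probability of producing $\pi'$ is at least
$$\int\prod_{B\in\pi'}h(z_B)\,e^{-\sum_{Q\in\mathcal Q}G(Y_Q)}\,dz=\mathbb E\Big[\prod_{B\in\pi'}h(z_B)e^{z_B}\cdot e^{-\sum_{Q\in\mathcal Q}G(Y_Q)}\Big],$$
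where on the right the $z_B$ are independent exponential variables of mean one.

Under this distribution, $\Pr[Y_Q>z]=e^{-z\sigma(Q)}$. The AM–GM inequality gives $1/\sqrt z+z\sigma/2\ge\sigma^{1/3}$, and therefore
$$\mathbb E\,G(Y_Q)=\int_0^\infty h(z)e^{-z\sigma(Q)}\,dz\le\frac2K\,e^{-\sigma(Q)^{1/3}}.$$
Also, $\mathbb E\ln(h(z_B)e^{z_B})=1-\sqrt\pi-\ln K\ge-1-\ln K$. By Jensen's inequality and (2), the process outputs $\pi'$ with probability at least $e^{-m(3+\ln K)}$.

These probabilities sum to at most one. Hence at most $e^{m(3+\ln K)}$ partitions have the given set of hubs, and the lemma follows. ∎

### 5.5 Counting the Candidates

**Theorem 6.** *There is $g=O(\varphi(\ell))$ such that, for every $m\le3n$, the number of $m$-patterns is at most $e^{gm}$.*

*Proof.* We may assume that a nonempty $m$-pattern exists. Let $B$ be one of its blocks and $y\in B$. At least $d-\log(2n)$ ranges of $B$ consist of a single value. For each of these attributes, take a neighbor of $y$ in that direction. These neighbors lie outside $B$, and any block containing two of them would contain $y$. So they lie in distinct blocks of the partition, and
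$$d\le m+\log(2n)\le5n .$$
In particular, $\log d=O(m+\log\ell)$.

Apply Lemma 4 with $\lambda=\lceil\log(5nN^2+1)\rceil$. Every $V\in\mathcal V$ satisfies
$$\log|V|\le\min\{d\log N,\ O(\lambda^3)\}=O(\ell^3).$$
An $m$-pattern is specified by a set $V\in\mathcal V$, a partition of $V$ into at most $m$ blocks, and a subfamily of that partition. By Lemma 5, the number of choices is at most
$$2^{O(m+\log d)}\cdot e^{O(m\varphi(\ell))}\cdot2^m=e^{O(m\varphi(\ell))}.\qquad∎$$

### 5.6 Privacy Accounting and Error Analysis

**Theorem 7.** *Algorithm 1 is $\epsilon$-DP. Let $X$ have at most $n$ records, and let $\pi^*$ attain $\mathrm{OPT}(X)$. The resulting estimate $\tilde X$ satisfies*
$$\mathbb E\|\tilde X-X\|_1\le4\,\mathrm{AE}(\pi^*)+\frac{32(g+1)}\epsilon|\pi^*| .$$
*In particular, the algorithm is $O(\log\ell\log\log\ell)$-competitive. The expected number of blocks in its view is at most $2\epsilon\,\mathrm{OPT}(X)$.*

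*Proof.* Adding a record to a block changes one count by $1$ and the mean by $1/|B|$. So $\mathrm{AE}(\pi)$ changes by at most $2$, as observed in [1], and $c(\pi)$ changes by at most $\epsilon/4$. Step 2 is therefore $\epsilon/2$-DP. Step 3 is the Laplace mechanism with budget $\epsilon/2$.

Every block satisfies $\mathrm{AE}(B)\le2S_B$. The one-block partition thus gives $\mathrm{OPT}(X)\le2n+1/\epsilon$, so $|\pi^*|\le3n$. If $|B|>2n$, at least half of the cells of $B$ are empty, and
$$\mathrm{AE}(B)=2\sum_{y\in B}\big(S_B/|B|-X(y)\big)_+\ge S_B .$$

The blocks of $\pi^*$ with at most $2n$ cells form a $|\pi^*|$-pattern. Let $\pi^\circ\in\mathcal C$ be the partition fixed for it. If $S$ records lie outside the pattern, the remaining blocks contribute at least $S$ to $\mathrm{AE}(\pi^*)$ and at most $2S$ to $\mathrm{AE}(\pi^\circ)$. Hence
$$c(\pi^\circ)\le\tfrac\epsilon4\mathrm{AE}(\pi^*)+2(g+1)|\pi^*| . \tag{4}$$

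By Theorem 6, $\sum_{\pi\in\mathcal C}e^{-c(\pi)/2}\le\sum_{m\ge1}e^{-m}\le1$. The normalizing constant in Step 2 is at least $e^{-c(\pi^\circ)}$. It follows that $\mathbb E\,e^{c(\hat\pi)/2}\le e^{c(\pi^\circ)}$, and Jensen's inequality gives
$$\mathbb E\,c(\hat\pi)\le2c(\pi^\circ). \tag{5}$$

Given $\hat\pi$, the expected error is at most $\mathrm{AE}(\hat\pi)+2|\hat\pi|/\epsilon\le8c(\hat\pi)/\epsilon$. Moreover, $|\hat\pi|\le c(\hat\pi)/(2g+2)$. Both claims now follow from (4) and (5). ∎

## 6 Lower Bounds

This section answers two questions:

- Can any mechanism improve on Theorem 7?
- How far is HDPView from that bound?

### 6.1 Partitioning a Random Tensor

**Lemma 8.** *Let $k\ge4$, and let $f:\{0,1\}^k\to\{0,1\}$ be uniformly random. The minimum size of a partition of $\{0,1\}^k$ into blocks on which $f$ is constant has expectation $O(2^k/\varphi(k))$.*

*Proof.* We may assume that $k$ is large. By symmetry, it suffices to partition $f^{-1}(1)$. Put $u=\lfloor\sqrt k\rfloor$ and $P=\varphi(u)=\Theta(\varphi(k))$. Fix $u$ disjoint groups of $u$ coordinates.

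We remove disjoint subcubes in rounds. Round $t$ uses only subcubes whose free coordinates lie in group $t$. Let $A_t$ be the set of cells still to be covered, starting from $A_1=f^{-1}(1)$.

The rule below is invariant under translations of the cube. So every cell belongs to $A_t$ with the same probability $\rho_t\le1/2$. The first $t-1$ rounds act independently on the different subcubes whose free coordinates are groups $1,\dots,t-1$. Hence *on a subcube whose free coordinates are group $t$, the events $y\in A_t$ are independent*. We stop when $\rho_t\le1/P$.

*Parameters of a round.* Write $\rho=\rho_t>1/P$. Let $v=2^r$ be the largest power of two not exceeding $P/(4\log(1/\rho))$. For large $k$,
$$\sqrt{\log u}\le \frac{P}{8\log P}\le v\le \frac P4 .$$
It follows that $r\ge\frac12\log\log u$, that $r^2\le\sqrt u$, and that
$$\rho^{-v}\le2^{P/4}\le u^{r/2}. \tag{6}$$

Select each $r$-dimensional subcube with free coordinates in group $t$ independently, with probability
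$$p=\Big(4v\tbinom ur\rho^{v-1}\Big)^{-1}.$$
This is at most one by (6) and $\binom ur\ge(u/r)^r$. A selected subcube is *active* if it lies in $A_t$. Remove every active subcube that meets no other active subcube.

*Progress in a round.* Condition on $Q$ being active, and let $0\le s<r$. At most $2^{r-s}\binom ur(r^2/u)^s$ eligible subcubes meet $Q$ in an $s$-dimensional face. Each is active with conditional probability $p\rho^{v-2^s}$.

Convexity gives $2^s-1\le sv/r$, so (6) yields $\rho^{1-2^s}\le u^{s/2}$. The expected number of other active subcubes meeting $Q$ is therefore at most
$$\frac14\sum_{s=0}^{r-1}\Big(\frac{r^2}{2u}\Big)^s\rho^{1-2^s}\le\frac14\sum_{s\ge0}\Big(\frac{r^2}{2\sqrt u}\Big)^s\le\frac12 .$$
Thus $Q$ is removed with conditional probability at least $1/2$. Each cell lies in $\binom ur$ eligible subcubes, of which at most one is removed. Hence
$$\rho_t-\rho_{t+1}\ge\tfrac12\tbinom ur p\rho^v=\frac{\rho}{8v}\ge\frac\rho{2P}.$$
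The process stops within $\lceil2P\ln P\rceil\le u$ rounds, so there are enough groups.

*Number of blocks.* Since $v>P/(8\log(1/\rho_t))$ in round $t$, the expected number of removed subcubes is at most
$$\frac{8\cdot2^k}P\sum_t(\rho_t-\rho_{t+1})\log\frac1{\rho_t}\le\frac{8\cdot2^k}P\int_0^{1/2}\log\frac1\rho\,d\rho\le\frac{10\cdot2^k}P .$$
At most $2^k/P$ cells remain in expectation, and each becomes a block of its own. ∎

### 6.2 Arbitrary Mechanisms

**Theorem 9.** *Let $\epsilon\le1$, $\delta\le\epsilon/10$ and $d\le\sqrt{\epsilon n}$, and put $k=\min\{d,\lfloor\log(\epsilon n)\rfloor\}$. Every $\alpha$-competitive $(\epsilon,\delta)$-DP mechanism has $\alpha=\Omega(\log k\log\log k)$. If also $\epsilon\ge n^{-1/2}$, then $\alpha=\Omega(\log\ell\log\log\ell)$.*

*Proof.* Since $d\ge4$, we have $k\ge4$. Put $H=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and identify the corner block $W=\{1,2\}^k\times\{1\}^{d-k}$ with $\{0,1\}^k$. For a uniformly random $f$, let $X=Hf$ on $W$ and $X=0$ elsewhere. Then $X$ has at most $2^k/\epsilon\le n$ records.

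The complement of $W$ splits into at most $d$ blocks, according to the first attribute in which a cell leaves $W$. Either $d=k$ or $d\le2^{(k+1)/2}$, so $d=O(2^k/\varphi(k))$. Lemma 8 gives
$$\mathbb E\,\mathrm{OPT}(X)=O\big(2^k/(\epsilon\varphi(k))\big). \tag{7}$$

Fix $y\in W$ and the values of $f$ at all other cells. Let $p_b$ be the probability that the estimate at $y$ is at least $H/2$ when $f(y)=b$. Group privacy gives $p_1\le ep_0+e/10$. Therefore
$$p_0+(1-p_1)\ge\frac{ep_0+1-p_1}e\ge\frac{1-e/10}e\ge\frac14 .$$
Averaged over $f(y)$, the error at $y$ is at least $H/2$ with probability at least $1/8$. Summing over $W$ gives
$$\mathbb E\|\mathcal M(X)-X\|_1\ge2^kH/16\ge2^k/(32\epsilon).$$
Comparison with (7) proves the first claim. If $\epsilon\ge n^{-1/2}$, then $k\ge\lfloor\ell/2\rfloor$, which proves the second. ∎

### 6.3 HDPView

We recall what is needed from Algorithm 1 of [1], with its hyperparameters fixed.

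- At depth $j$, it stops only if the block's aggregation error, reduced by $O(j/\epsilon)$ and perturbed by Laplace noise of scale $O(1/\epsilon)$, is at most a threshold of size $O(1/\epsilon)$.
- Otherwise it cuts the block. The cut is either uniformly random or chosen with a weight determined by the total aggregation error of the two sides.
- It adds Laplace noise of scale at least $1/\epsilon$ to each final block sum.

The familiar parity obstacle to greedy trees applies to this procedure.

**Proposition 10.** *On $\{0,1\}^d$ there is a tensor with $\Theta(d2^d/\epsilon)$ records on which the expected $L_1$ error of HDPView is at least $\frac{2^d}{16d^2}\mathrm{OPT}(X)$.*

*Proof.* Let $X(y)=H\cdot(y_1\oplus y_2)$, where $H=\lceil Cd/\epsilon\rceil$ and $C$ is a large constant depending on the hyperparameters. Four constant blocks cover the domain, so $\mathrm{OPT}(X)\le4/\epsilon$.

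A block in which attributes $1$ and $2$ are uncut has aggregation error $H|B|/2\ge2H$. For large $C$, HDPView stops there with probability at most $1/(2d)$. Every cut of such a block leaves the total aggregation error unchanged, so the attribute to be cut is uniform among the uncut ones.

Follow the blocks containing a fixed cell. With probability at least $\frac12\binom d2^{-1}\ge d^{-2}$, the algorithm first cuts all of the attributes $3,\dots,d$. The cell then ends in a block with at most four cells. The expected number of final blocks is therefore at least $2^d/(4d^2)$.

The $L_1$ error on each final block is at least the absolute value of its noise, whose expectation is at least $1/\epsilon$. ∎

For constant $\epsilon$, this ratio is $\Omega(n/\log^3n)$, where $n$ is the number of records in the example.

## 7 Conclusion

We asked how closely a private view can approach the best block partition. For attributes of bounded size, $n^{-1/2}\le\epsilon\le1$ and $d\le\sqrt{\epsilon n}$, the answer is a factor $\Theta(\log\ell\log\log\ell)$ with $\ell=\min\{d,\log n\}$. A p-view attains this factor under pure DP. Allowing $\delta\le\epsilon/10$, or any other form of output, improves it by at most a constant.

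Two questions remain. We have not determined the optimal dependence on the attribute size $N$. We also do not know whether an efficient mechanism can attain the optimal factor.
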